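# Order-Optimal Consensus Sets for Asynchronous Self-Triggered Control with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ single-integrator agents that broadcast their states at their own discrete triggering times, with errors of at most $\delta_u$. Each inter-event time, multiplied by the in-degree of the agent, is assumed to be at most $1-\delta$. We prove that on every fixed directed graph with a spanning tree, the states converge exponentially to a consensus set of width $Cn\delta_u/\delta$, where $C$ is an absolute constant. This width does not depend on the topology, the weights or the asynchrony, and its order is optimal in the worst case. For switching weight-balanced graphs, the deviation from the unquantized trajectory is at most $(n-1)\delta_u/\delta$. If the switching graphs only conserve a common positively weighted average and triggering is centralized, the worst deviation under bounded errors has order $2^n\delta_u$ for fixed $\delta$. With quantized sensing, the consensus set can be exponentially large on a fixed graph with unit weights.

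## I. INTRODUCTION

Consensus protocols are a basic tool of distributed control [2]. On a digital network, agents communicate at discrete times and with finite precision. They then agree only approximately, and the designer needs to know how large the remaining disagreement can be.

Two kinds of answers are known. The first treats the communication error as a bounded disturbance and gives bounds in terms of the spectrum of the graph [3]–[5]. For example, the bound for weight-balanced graphs in [4] is proportional to the ratio of the Laplacian norm to the algebraic connectivity. The second uses the shape of the quantizer. It gives accuracy comparable to one quantization step for monotone quantizers with continuous communication [6], and for suitable symmetric weights with synchronous updates [7].

Yi, Wei and Johansson [1] combined quantization with self-triggering in a much more general setting. The digraph only needs a spanning tree, the quantizer is any function with error at most $\delta_u$, and each agent chooses its triggering times using only its in-degree. They proved convergence to a set whose width is a multiple of $\delta_u$. Their multiplier comes from products of scrambling matrices. It blows up as the weakest link of the spanning tree weakens, and for distributed triggering it is not made explicit. They left open a sharper description of this set, as well as stochastically switching topologies.

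The main result of this paper is that the worst-case multiplier in their setting has order exactly $n/\delta$, where $\delta$ is the margin in the triggering rule. The upper bound holds for all fixed digraphs with a spanning tree, all weights and all admissible clocks (Theorem 1). A directed cycle attains this order. When $\delta\le1/16$ and $n\ge1/\delta$, it does so even with ordinary rounding. We also give tight pathwise bounds for two classes of switching topologies (Theorem 2), and show that quantized sensing can be exponentially worse than quantized communication (Theorem 3).

Three obstacles arise in the main proof. First, arbitrary weights create many time scales, and at any one of them a directed cycle can amplify errors by a factor of order $n$. We must show that all scales share one budget. Second, the sampling error is not bounded by $\delta_u$. It is proportional to the disagreement itself. Third, the closed loop is time-varying, and Example 3 shows that time variation can cause exponential amplification. We represent the sensitivity to errors by a random particle whose mean holding times do not depend on the clocks, and couple this particle with a delayed copy.

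The quantity we bound is the total distance travelled by a probability vector. Related sums occur in load balancing on regular undirected graphs [8], [9]. The closest weight-free estimates we know of concern one hitting time of a time-homogeneous Markov chain: the variance bound of Aldous and Shepp [10], the steepest increase property [11], and the bound $n/t$ on hitting probabilities [12]. Lemma 4 below can be viewed as a version of [10] that covers all time scales at once.

Section II collects preliminaries. Sections III and IV treat quantized communication and quantized sensing. Section V gives the examples that prove tightness, and Section VI concludes.

## II. PRELIMINARIES

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For $x\in\mathbb R^n$, let $d(x)=\max_ix_i-\min_ix_i$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

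### A. Algebraic Graph Theory

A weighted digraph on $n\ge2$ agents has weights $a_{ij}\ge0$, with $a_{ii}=0$. Agent $j$ is an in-neighbor of $i$ if $a_{ij}>0$. The Laplacian $L=(l_{ij})$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. The graph is *weight-balanced* if $\mathbf 1^\top L=0$. It *has a spanning tree* if information from some agent can reach all others. In that case there is a unique probability vector $\xi$ with $\xi^\top L=0$.

In a *spanning forest*, each agent either is a root or selects one in-neighbor, and the selections form no cycle. For $\sigma>0$, give a forest with $Z$ roots a probability proportional to $\sigma^Z$ times the product of its selected weights. Put
$$R_\sigma=\sigma(\sigma I+L)^{-1}.$$
The matrix-forest theorem [13], [14] states that $(R_\sigma)_{ij}$ is the probability that following the selections from $i$ leads to the root $j$. In particular, $R_\sigma$ is stochastic.

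**Lemma 1.** For every digraph, $\int_0^\infty\|R_\sigma-R_\sigma^2\|_\infty\,d\sigma/\sigma\le2(n-1)$.

*Proof.* We have $R_\sigma-R_\sigma^2=\sigma\partial_\sigma R_\sigma$. Its $(i,j)$ entry is the covariance of $Z$ with the indicator that $i$ leads to $j$. Let $Z'$ be an independent copy of $Z$. Since $Z$ is an integer, each absolute row sum is at most
$$\mathbb E|Z-\mathbb EZ|\le\mathbb E|Z-Z'|\le\mathbb E(Z-Z')^2=2\sigma\partial_\sigma\mathbb EZ.$$
Integrate and use $1\le Z\le n$. ∎

### B. Martingales

Besides Doob's maximal inequalities, we use the Burkholder–Rosenthal inequality [15]. For a finite sum $M=\sum_k\eta_k$ of martingale differences,
$$\mathbb EM^4\le C\,\mathbb E\Big(\sum_k\mathbb E[\eta_k^2\mid\mathcal F_{k-1}]\Big)^2+C\sum_k\mathbb E\eta_k^4.\tag{1}$$

## III. SELF-TRIGGERED CONTROL WITH QUANTIZED COMMUNICATION

Agent $i$ has times $0=t_0^i<t_1^i<\cdots\to\infty$, and $y_i$ is its latest broadcast value. The system is
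$$\dot x=-Ly,\qquad y_i(t)=x_i(t_k^i)+e_k^i\ \text{ on }[t_k^i,t_{k+1}^i),\qquad |e_k^i|\le\delta_u,\tag{2}$$
for $k\ge1$. The constant value of $y_i$ on $[0,t_1^i)$ is part of the initial data. This includes every quantizer with $|q(a)-a|\le\delta_u$. The Laplacian is either fixed or piecewise constant in time. For some $\delta\in(0,1/2)$, we assume the triggering rule
$$\int_{t_k^i}^{t_{k+1}^i}l_{ii}\,dt\le1-\delta\qquad\text{for all }i\text{ and }k\ge0.\tag{3}$$
The centralized and distributed rules of [1] satisfy (3), with $\delta=\delta'$ and $\delta=\min_i\delta_i$ in the notation of that paper.

Let $\bar x,\bar y$ be the *unquantized trajectory*. It has the same initial data, graphs and triggering times, but all $e_k^i=0$. If the times or graphs are random or depend on the state, we use their realized values.

Fix a horizon $T$ and an agent $i$, and reverse time. The *grid* $0=s_0^j<s_1^j<\cdots$ of agent $j$ consists of $0$ and the points $T-t_k^j>0$. Define row vectors $z,p$ by
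$$\dot z(s)=-p(s)L(T-s),\qquad p_j(s)=z_j(s_k^j)\ \text{ on }[s_k^j,s_{k+1}^j),\tag{4}$$
where $z(0)$ is the $i$-th unit vector. Induction over the grid points, using (3), gives
$$z_j(s)\ge\Big(1-\int_{s_k^j}^s l_{jj}\Big)p_j(s)\ge0,\qquad z(s)\mathbf 1=1.\tag{5}$$

**Lemma 2.** $\displaystyle |x_i(T)-\bar x_i(T)|\le\delta_u\sum_{j,k}|z_j(s_{k+1}^j)-z_j(s_k^j)|\le\delta_u\int_0^T\|\dot z\|_1\,ds.$

*Proof.* Put $\tilde x(s)=(x-\bar x)(T-s)$ and define $\tilde y$ likewise. Then $\dot{\tilde x}=L\tilde y$ and $\tilde x(T)=0$. On $(s_k^j,s_{k+1}^j)$ we have $\tilde y_j=\tilde x_j(s_{k+1}^j)+e$ for a constant $e$ with $|e|\le\delta_u$. The increment of $z_j\tilde x_j$ over this interval is
$$z_j(s_k^j)\Delta\tilde x_j+\tilde x_j(s_{k+1}^j)\Delta z_j=\int\big[p_j(L\tilde y)_j-(pL)_j\tilde y_j\big]ds-e\,\Delta z_j.$$
When we sum over $j$ and $k$, the integrals cancel and the left side telescopes to $-\tilde x_i(0)$. ∎

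### A. Fixed Topology

**Theorem 1.** There is an absolute constant $C_0$ such that, for every fixed digraph, every solution of (2) under rule (3) satisfies
$$\|x(t)-\bar x(t)\|_\infty\le C_0\,n\delta_u/\delta\qquad\text{for all }t\ge0.$$
If the graph has a spanning tree, then $x(t)$ converges exponentially to the set
$$\big\{x\in\mathbb R^n:\ \|x-(\xi^\top x(0))\mathbf 1\|_\infty\le C_0\,n\delta_u/\delta\big\}.$$

*Proof.* Let $v(s)=\|\dot z(s)\|_1$. By Lemma 2, the first assertion follows from
$$\int_0^Tv(s)\,ds\le C_0\,n/\delta.\tag{6}$$
For fixed grids, the integral is continuous in $L$. For small $\epsilon>0$, the Laplacian $(1-\epsilon)L+\epsilon^2(nI-\mathbf 1\mathbf 1^\top)$ still satisfies (3) on these grids. We may therefore assume that all $l_{jj}>0$. Put $w_j=1/l_{jj}$ and $P_{jj'}=w_ja_{jj'}$. Extend the grid of $j$ beyond $T$ with spacing $(1-\delta)w_j$.

**(a) A particle representation.** Consider a particle that arrives at agent $j$ at time $a$. It draws fresh independent uniform variables $U_k\in[0,1]$, and leaves at the first grid point $s_{k+1}^j>a$ for which
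$$U_k\le\big(s_{k+1}^j-\max\{s_k^j,a\}\big)/w_j.$$
It then arrives instantly at $j'$ with probability $P_{jj'}$, and repeats the procedure. The duration $H$ of a visit is a *holding time*. Let the row vector $\nu^{j,a}(s)$ be the law of the position at time $s\ge a$, taken right-continuous.

Write $\nu=\nu^{j_0,0}$. No departure from $j$ occurs between its grid points. Thus the probability of a departure from $j$ at $s_{k+1}^j$ is $w_j^{-1}\int_{s_k^j}^{s_{k+1}^j}\nu_j$. At that time $\nu$ jumps by $-\int_{s_k^j}^{s_{k+1}^j}\nu_j$ times row $j$ of $L$, and simultaneous jumps add. By (4), $\dot z$ obeys the same linear recursion. Comparing initial values gives
$$\dot z(s)=-\sum_jl_{ij}\,\nu^{j,0}(s).\tag{7}$$

**Lemma 3.** Let $H$ be a holding time at $j$, for any arrival time, and let $w=w_j$.

1. $\mathbb EH=w$, $\ \delta w^2\le\operatorname{Var}H\le w^2$, and $\mathbb E(H-w)^4\le Cw^2\operatorname{Var}H$.
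2. $\mathbb P(H\ge w/2)\ge1/8$, and $\mathbb P(H\notin I)\ge\delta/2$ for every interval $I$ of length at most $w/2$.
3. Let two particles arrive at $j$ at times $a\le b$ and use the same $U_k$. Their departure times satisfy $a'\le b'$ and $\mathbb P(a'<b')\le(b-a)/w$. Given $a'$ and the event $a'<b'$, we have $\max\{a',b\}\le b+w$, and $b'-\max\{a',b\}$ is distributed as a holding time at $j$.

*Proof.* Let $S(s)=\mathbb P(a+H>s)$ and $I_k=[\max\{s_k^j,a\},s_{k+1}^j)$. The function $S$ is constant on each $I_k$, and $S(s)\le e^{1-(s-a)/w}$. The probability of leaving at the end of $I_k$ is $\pi_k=w^{-1}\int_{I_k}S$. Summing gives $\mathbb EH=\int_a^\infty S=w$. Next,
$$w=\sum_k(s_{k+1}^j-a)\pi_k=\frac1w\int_a^\infty(s-a)S(s)\,ds+\frac12\sum_k|I_k|\pi_k.$$
The integral equals $\mathbb EH^2/2$. Hence $\operatorname{Var}H=w^2-w\sum_k|I_k|\pi_k\in[\delta w^2,w^2]$.

If the particle stays at a grid point, its remaining time is again a holding time. The exponential tail and Chebyshev's inequality therefore give
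$$\mathbb E[(H-w)^4;H>2w]\le Cw^4\,\mathbb P(H>2w)\le Cw^2\operatorname{Var}H.$$
On $\{H\le2w\}$ we have $(H-w)^4\le w^2(H-w)^2$. This proves item 1.

The first bound in item 2 is the Paley–Zygmund inequality. For the second, a particle that is still present survives the first grid point in $a+I$ with probability at least $\delta$. It then survives all the others with probability at least $1/2$.

In item 3, the threshold of the earlier particle is never smaller, so $a'\le b'$. The thresholds differ by $|I_k\cap[a,b]|/w$, and these differences sum to $(b-a)/w$. They vanish after the first grid point following $b$, so $a'<b'$ implies $a'\le b+w$. Finally, the variables used after time $\max\{a',b\}$ are independent of the conditioning. ∎

**(b) One budget for all time scales.** Let $J_0,J_1,\dots$ be the Markov chain with matrix $P$. Put $\omega_k=w_{J_k}$ and $\mu_k=\omega_0+\dots+\omega_{k-1}$. The *skeleton* $Y_t=J_k$, for $t\in[\mu_k,\mu_{k+1})$, replaces each holding time by its mean.

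A *scale* is a number $h\in2^{\mathbb Z}$. Take an independent $\zeta$, uniform on $[0,4h]$, and define $N$ by $\mu_N\le\zeta<\mu_{N+1}$. We call $(J_0,\dots,J_N)$ a *route* of scale $h$. For a given $J_0$, set
$$\alpha_1=\frac{\mathbb E\operatorname{Var}(\mu_N\mid J_N)}{h^2},\qquad\alpha_2=\frac{\mathbb E\sum_{k<N}\omega_k^2}{h^2},\qquad\alpha_3=\mathbb P(\omega_N>h).$$
Let $\varepsilon_h>0$ be the minimum of $\alpha_1+\alpha_2+\alpha_3$ over $J_0$. A small $\varepsilon_h$ means that the position tells the elapsed time accurately at scale $h$.

**Lemma 4.** There is an absolute constant $\varepsilon_*\in(0,1)$ such that $\sum_{h:\,\varepsilon_h\le\varepsilon_*}1/\varepsilon_h\le Cn$.

*Proof.* Fix $h$ and start from a minimizing $J_0$. Let $A_t=t-\inf\{r:Y_r=Y_t\}$ be the time since the current agent was first visited. We first show that, for absolute constants $\tau\in(0,1/2]$ and $C'\ge1$,
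$$\mathbb E\int_0^{\tau h}A_t\,dt\le C'\varepsilon_hh^2.\tag{8}$$
For this purpose take $h$ as the unit of time and write $\varepsilon=\varepsilon_h$.

Given the chain, consider a visit with $\mu_k\le1$. If $\omega_k\le1$, then $k<N$ with probability at least $1/2$. If $\omega_k>1$, then $k=N$ with probability at least $1/4$. Hence
$$\mathbb E\sum_{k:\,\mu_k\le1}\min\{\omega_k,1\}^2\le4\varepsilon.\tag{9}$$
Let $\theta(j)=\mathbb E[\mu_N\mid J_N=j]\in[0,4]$, with $\theta(j)=0$ where this is undefined. During visit $k$, write $\theta(Y_t)-t=(\theta(J_k)-\mu_k)-(t-\mu_k)$. The definition of $\alpha_1$ and (9) give
$$\mathbb E\int_0^1(\theta(Y_t)-t)^2dt\le C\varepsilon.$$

Fix a smooth probability density $\psi$ supported in $[1/2,1]$. Let $M_k$ and $M_k'$ be the conditional expectations, given $J_0,\dots,J_k$, of
$$\int\psi(t)(\theta(Y_t)-t)\,dt\qquad\text{and}\qquad\int\psi'(t)(\theta(Y_t)-t)\,dt.$$
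Both martingales have second moments at most $C\varepsilon$. Put $F(j,t)=\mathbb E_j\int_0^\infty\psi(t+r)\theta(Y_r)\,dr$, where $\mathbb E_j$ refers to the skeleton started at $j$. If $\mu_k\le1/2$, the Markov property gives
$$F(J_k,\mu_k)=M_k+\int t\psi(t)\,dt,\qquad\partial_tF(J_k,\mu_k)=M_k'-1.$$
Also $|\partial_t^2F|\le4\|\psi''\|_1$. Choose $\tau\le1/2$ with $4\|\psi''\|_1\tau\le1/4$.

Let $\mathcal A$ be the event that $\sup_k|M_k'|\le1/4$ and that $\omega_k\le1$ whenever $\mu_k\le1$. Doob's inequality and (9) give $\mathbb P(\mathcal A^c)\le C\varepsilon$. On $\mathcal A$, we have $\partial_tF(J_k,\cdot)\le-1/2$ on $[0,\tau]$ whenever $\mu_k\le\tau$. Consequently, on $\mathcal A$,
$$M_{k'}-M_k\ge(\mu_k-\mu_{k'})/2\qquad\text{if }k'\le k,\ J_{k'}=J_k,\ \mu_k\le\tau.\tag{10}$$

We now use Kingman's argument for waiting times in a queue [16]. Define
$$B_k=\max_{k'\le k}\{M_{k'}-M_k-(\mu_k-\mu_{k'})/4\}.$$
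Then $B_0=0$ and $B_{k+1}=(B_k-\omega_k/4-(M_{k+1}-M_k))_+$. Conditionally on $J_0,\dots,J_k$,
$$\mathbb EB_{k+1}^2\le B_k^2-\omega_kB_k/2+\omega_k^2/16+\mathbb E(M_{k+1}-M_k)^2.$$
Let $\rho$ be the first $k$ with $\mu_k>\tau$ or $\omega_k>1$. This stopping time is bounded. Summing over $k<\rho$ and using (9) gives $\mathbb E\sum_{k<\rho}\omega_kB_k\le C\varepsilon$.

On $\mathcal A$, every $t\le\tau$ belongs to a visit $k<\rho$, and (10) gives $A_t\le4B_k+\omega_k$. On $\mathcal A^c$, we use $\int_0^\tau A_t\,dt\le1$. This proves (8).

Return to the original unit of time, and let
$$r_j(\sigma)=\sigma\int_0^\infty e^{-\sigma t}\,\mathbb P_j(Y_t=j)\,dt\in[0,1].$$
Let $\varphi_j$ be the Laplace transform of the possibly infinite time between leaving $j$ and returning to it. The renewal equation gives
$$\frac1{r_j(\sigma)}=1+\frac{1-\varphi_j(\sigma)}{\sigma}\cdot\frac{\sigma}{e^{\sigma w_j}-1}.$$
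Both factors are nonincreasing. Thus $r_j'\ge0$ and $\int_0^\infty\sum_jr_j'\,d\sigma\le n$.

With $\kappa(u)=(1-u)e^{-u}$, we have $r_j'(\sigma)=\int_0^\infty\kappa(\sigma t)\mathbb P_j(Y_t=j)\,dt$. Multiply $r_j'$ by the probability of reaching $j$ from $J_0$ by time $\tau h$, and apply the Markov property at the first visit. This gives
$$\sum_jr_j'(\sigma)\ge\mathbb E\int_0^\infty\kappa(\sigma A_t)\,\mathbf 1_{\{t-A_t\le\tau h\}}\,dt\ge\tau h-2C'\sigma\varepsilon_hh^2-\frac2\sigma.$$
For $t\le\tau h$ we used $\kappa(u)\ge1-2u$ and (8). For $t>\tau h$ we used $\kappa(u)\ge-e^{-u/2}$, together with $A_t\ge t-\tau h$ on the indicated event.

Set $\varepsilon_*=\tau^2/(128C')$ and $\sigma_h=\tau/(8C'\varepsilon_hh)$. If $\varepsilon_h\le\varepsilon_*$, then $\sum_jr_j'\ge\tau h/2$ on $[\sigma_h/2,\sigma_h]$. These intervals may overlap, but a sum of distinct scales is at most twice its largest term. Integrating in $\sigma$ therefore gives
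$$\sum_{h:\,\varepsilon_h\le\varepsilon_*}\frac{\tau h}2\cdot\frac{\sigma_h}2\le2n,$$
which is the assertion. ∎

**(c) One round of a coupling.** Suppose two particles arrive at the same agent $J_0$ at times $a<b$. Their *lag* is $D=b-a$. As in classical couplings of renewal processes [17], we run the lag as a martingale until it vanishes. Let $K\ge2$ be an absolute constant, fixed below, and choose the scale $h$ with $Kh\le D<2Kh$. A round has three steps.

1. Draw the endpoint $J$ of a route of scale $h$, and then two conditionally independent routes ending at $J$. Attach fresh uniform variables to each visit before the last on each route. Running both particles along route $\iota\in\{1,2\}$ with these variables gives arrival times $a_\iota\le b_\iota$ at its end.
2. An independent fair coin chooses the route of the later particle. The earlier particle takes the other route if $a_1<a_2\le b_1<b_2$ or $a_2<a_1\le b_2<b_1$. Otherwise it takes the same route. Call the resulting arrival times $a^\circ\le b^\circ$, and their lag $D^\circ$.
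3. Both particles hold at $J$ with common fresh uniform variables, and then jump to the same agent. Call the new lag $D'$.

For either particle, the index of its route is uniform and independent of everything drawn in step 1. Moreover, $N$ is a stopping time given $\zeta$. Hence each particle separately has the law described in (a). Mean holding times do not depend on arrival times, so $\mathbb ED^\circ=D$. Likewise, $D'$ has mean $D^\circ$ given steps 1 and 2.

For each scale, define the concave function $\phi_h(D)=D/(D+Kh)\le\min\{1,D/h\}$. The tangent to $u/(1+u)$ at $u$ exceeds the function at $u'$ by $(u'-u)^2/((1+u)^2(1+u'))$. Thus every $X\ge0$ with mean $D\le2Kh$ satisfies
$$\phi_h(D)-\mathbb E\phi_h(X)\ge c\,\mathbb E\min\{1,(X-D)^2/h^2\}.\tag{11}$$
We estimate the drop $\Gamma=\phi_h(D)-\mathbb E\phi_h(D')$. By Jensen's inequality, it dominates the right side of (11) both for $X=D^\circ$ and for $X=D'$.

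Put $Z=a_1-a_2$. Given the routes, $a_\iota-a$ is the skeleton duration $\mu_N\le4h$ of route $\iota$ plus a martingale sum. The two sums are independent, and each has predictable variance at most $16h^2$. Lemma 3 and (1) give
$$\mathbb EZ^2\ge2h^2(\alpha_1+\delta\alpha_2),\qquad\mathbb EZ^4\le Ch^2\,\mathbb EZ^2,$$
with $C$ independent of $K$. Fix $K$ so large that $\mathbb E[Z^2;|Z|\le Kh/2]\ge\mathbb EZ^2/2$.

If $[a_1,b_1]$ and $[a_2,b_2]$ intersect, the two equally likely values of $D^\circ$ differ by $|a_1-a_2|+|b_1-b_2|$. If they are disjoint and $|Z|\le Kh/2$, the earlier interval has length at most $D/2$. Thus, whenever $|Z|\le Kh/2$, at least one outcome of the coin gives $|D^\circ-D|\ge|Z|/2$. It follows that $\Gamma\ge c(\alpha_1+\delta\alpha_2)$.

If $w_J>h$, items 2 and 3 of Lemma 3 give $|D'-D|>h/4$ with conditional probability at least $\delta/2$. If $w_J>8Kh$, then either $D^\circ\ge4Kh$, or $D'=0$ with conditional probability at least $1/2$. Altogether,
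$$\Gamma\ge c\big(\alpha_1+\delta\alpha_2+\delta\alpha_3+\mathbb P(w_J>8Kh)\big).\tag{12}$$

Let $\mathcal E$ be the set of scales for which $\varepsilon_h\le\varepsilon_*$ or some $w_j$ lies in $[\varepsilon_*h/8,8Kh]$. Define
$$m_h=\frac1{\delta\min\{\varepsilon_h,\varepsilon_*\}}\quad(h\in\mathcal E),\qquad m_h=1\quad(h\notin\mathcal E).$$
If $h\notin\mathcal E$, every visit with $k<N$ has $\omega_k<\varepsilon_*h/8$, so $\alpha_2\le\varepsilon_*/2$. In that case $\alpha_1+\alpha_3\ge\varepsilon_*/2$ and $\alpha_3=\mathbb P(w_J>8Kh)$. Also, each $w_j$ puts at most $C$ scales in $\mathcal E$. Hence (12) and Lemma 4 give
$$\Gamma\ge c/m_h,\qquad\sum_{h\in\mathcal E}m_h\le Cn/\delta.\tag{13}$$

**(d) The coupling time.** Repeat rounds until the lag is zero, and then let the particles move together. The successive lags $D_0=b-a,D_1,\dots$ form a nonnegative martingale. Let $b+\Theta$ be the value of $b^\circ$ in the last round, with $\Theta=\infty$ if there is none. The particles have the same position at all times from $b+\Theta$ on.

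We charge the time spent by the later particle to scales. Call the holding in step 3 *long* if $w_J>8D^\circ$.

- The time on the route, and the holding at $J$ if it is not long, are charged to the scale of the round.
- A long holding is charged only if $D'>0$, and then to the scale $h'$ with $h'\le w_J<2h'$.

The total charge is at least $\Theta$. This also holds if there are infinitely many rounds, because the grids are locally finite.

Consider the first kind of charge in a round of scale $h$ that starts at times $a,b$. We have $\mathbb E(b^\circ-b)^2\le32h^2$ and $D^\circ\le D+b^\circ-b$. Thus this charge has second moment at most $Ch^2$, while $\phi_h$ drops in mean by at least $c/m_h$.

Next condition on steps 1 and 2, and suppose the holding is long. By Lemma 3, given $D'>0$, the charge has second moment at most $Ch'^2$, and $D'\ge w_J/2$ with probability at least $1/8$. By (11), $\phi_{h'}$ drops in mean during step 3 by at least $c\,\mathbb P(D'>0)$.

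Fix any scale $h$. Let $\Delta_k$ be its charge in round $k$, and $\mathcal G_k$ the history before that round. We have shown that
$$\mathbb E\Big[\frac{\Delta_k}h+\frac{\Delta_k^2}{h^2}\,\Big|\,\mathcal G_k\Big]\le Cm_h\,\mathbb E[\phi_h(D_k)-\phi_h(D_{k+1})\mid\mathcal G_k].$$
By telescoping, the expected future charge to $h$ is always at most $Cm_hh$. Expanding the square and telescoping again gives
$$\mathbb E\Big(\sum_k\Delta_k\Big)^2\le Cm_h^2h^2\phi_h(D_0)\le Cm_h^2hD_0.\tag{14}$$

For $t>0$, let $h^*$ be the smallest scale with $m_hh>t$. A round of scale at least $h^*$ requires a lag of at least $h^*$. A long holding charged to such a scale produces a lag of at least $h^*/2$ with conditional probability at least $1/8$. By the maximal inequality for $D_k$, the probability of any charge to a scale at least $h^*$ is at most $CD_0/h^*$.

For the smaller scales, use (14) with the inequalities of Minkowski and Chebyshev. We obtain
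$$\mathbb P(\Theta>t)\le CD_0\Big[\frac1{h^*}+\frac1{t^2}\Big(\sum_{h<h^*}m_h\sqrt h\Big)^2\Big]\le CD_0\Big(\frac1t+\beta(t)\Big),$$
where the scales outside $\mathcal E$ account for the term $1/t$, and
$$\beta(t)=\sum_{h\in\mathcal E,\ m_hh>t}\frac1h+\frac1{t^2}\Big(\sum_{h\in\mathcal E,\ m_hh\le t}m_h\sqrt h\Big)^2.$$
Expand the square and integrate each term with $h\le h'$ over $t\ge m_{h'}h'$. By (13),
$$\int_0^\infty\beta\,dt\le\sum_{h\in\mathcal E}m_h+2\sum_{h\in\mathcal E}\sum_{h'\ge h}m_h\sqrt{h/h'}\le Cn/\delta.\tag{15}$$
The coupling inequality now gives
$$\|\nu^{j,a}(s)-\nu^{j,b}(s)\|_1\le C\big(1/t+\beta(t)\big)(b-a)\qquad(a\le b\le s-t).\tag{16}$$

**(e) Removing the nonintegrable term $1/t$.** Fix $t\in(0,T)$ and choose $g\in[-1,1]^n$ with $v(t)=\dot z(t)g$. Put $f_j(a)=\nu^{j,a}(t)g$. By (16), each $f_j$ is Lipschitz on $[0,3t/4]$ with constant
$$\lambda=C\big(1/t+\beta(t/4)\big),$$
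where we take $C\ge8$. By item 3 of Lemma 3, $f_j$ is also Lipschitz with constant $2/w_j$.

Let $s\le t/2$. Conditioning on the first holding time gives
$$|f_j(s)-(Pf(s))_j|\le\lambda\,\mathbb EH+2\,\mathbb P(H>t/4)\le2\lambda w_j.$$
Together with (7), this yields
$$\|Lf(s)\|_\infty\le2\lambda,\qquad v(t)=-(Lf(0))_i\le2\lambda.\tag{17}$$

Let $\eta\le1/8$ be a small absolute constant. Call $t$ *bad* if $\beta(t/4)>1/t$ or some $w_j$ lies in $[\eta t,t/\eta]$. By (15) and (17),
$$\int_{\rm bad}v\,dt\le Cn/\delta+Cn\log(1/\eta).\tag{18}$$

Suppose now that $t$ is not bad, so that $\lambda\le C/t$. Take $s\in[t/4,t/2]$, and let $\hat s_j$ be the last grid point of $j$ not exceeding $s$. A particle at $j$ at time $s$ has the same future as one that arrived at time $\hat a$, the later of $\hat s_j$ and its true arrival time. For $a\in[\hat s_j,s]$, the event that it is at $j$ at time $s$ with $\hat a\le a$ is the event that it is at $j$ at time $a$. Writing $f_j(\hat a)=f_j(s)-\int_{\hat a}^sf_j'$ and using (7), we get
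$$v(t)=\dot z(s)f(s)-\sum_j\int_{\hat s_j}^s\dot z_j(a)f_j'(a)\,da.\tag{19}$$

Put $\sigma=1/(\eta t)$ and $R=R_\sigma$. Since $I-R=RL/\sigma$, (17) gives $\|(I-R^2)f(s)\|_\infty\le C\eta$. Also $\dot zR^2=-\sigma p(R-R^2)$. Hence
$$|\dot z(s)f(s)|\le C\eta\,v(s)+\sigma\|p(s)\|_1\|R-R^2\|_\infty.$$
By (5), $\int p_j\le2\int z_j$ over any initial part of a grid interval. The mean of $\|p\|_1$ over $[t/4,t/2]$ is therefore at most $4$.

In the sum in (19), each agent has $w_j<\eta t$ or $w_j>t/\eta$. In the first case use $s-\hat s_j\le\eta t$ and $|f_j'|\le C/t$. In the second use $|f_j'|\le2/w_j$. Averaging (19) over $s$ gives
$$v(t)\le\frac{C\eta}t\int_{t/8}^{t/2}v+\sum_{j:\ \eta w_j>t}\frac2{w_j}\int_0^t|\dot z_j|+4\sigma\|R_\sigma-R_\sigma^2\|_\infty.$$
Integrate over the times $t<T$ that are not bad. By Fubini's theorem, the first two terms contribute at most $C\eta\int_0^Tv$. By Lemma 1, the last contributes at most $8n/\eta$. Adding (18),
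$$\int_0^Tv\le C\eta\int_0^Tv+\frac{Cn}\delta+Cn\log\frac1\eta+\frac{8n}\eta.$$
The left side is finite, and $C$ does not depend on $\eta$. Choosing $\eta$ with $C\eta\le1/2$ proves (6).

**(f) Convergence.** It remains to show that $\bar x$ reaches consensus exponentially on the original graph. This step is standard [1], [18]. Let $\ell$ be the largest $1/l_{jj}$ with $l_{jj}>0$. An agent with $l_{jj}=0$ has a constant state. For $k\ge1$ and $t\in[t_k^j,t_{k+1}^j]$,
$$\bar x_j(t)=\big(1-l_{jj}(t-t_k^j)\big)\bar y_j(t_k^j)+\int_{t_k^j}^t\sum_{j'}a_{jj'}\bar y_{j'}.$$
This is a convex combination. Take $t_0>\ell+\max_jt_1^j$. Any interval containing all values of $\bar y$ on $[t_0-\ell,t_0]$ then contains all later values of $\bar x$ and $\bar y$.

Normalize this interval to $[0,1]$. By symmetry, assume that the root of a spanning tree holds a value of at least $1/2$ at $t_0$. Since $1-u\ge e^{-u/\delta}$ on $[0,1-\delta]$, iteration gives, for $t\ge t_0$,
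$$\bar y_j(t)\ge e^{-l_{jj}(t-t_0+\ell)/\delta}\Big(\bar y_j(t_0)+\int_{t_0}^{\max\{t_0,t-\ell\}}\sum_{j'}a_{jj'}\bar y_{j'}\Big).$$
By induction along the tree, an agent at depth $k$ has $\bar y_j\ge\gamma$ on $[t_0+2k\ell,t_0+2n\ell]$, where $\gamma>0$ depends only on $L$ and $\delta$. Thus the interval shrinks by the factor $1-\gamma$ every $2n\ell$ time units. Since $\xi^\top\bar x$ is conserved, the limit is $(\xi^\top x(0))\mathbf 1$. This proves Theorem 1. ∎

**Remark 1.** The constants in Theorems 1 and 2 of [1] can both be replaced by $2C_0n/\delta$. The rate of convergence still depends on the graph. We have not computed $C_0$, and this proof gives a large value.

### B. Switching Topologies

The next bounds hold for each switching signal, and therefore for each realization of a random one. Whenever the unquantized trajectory reaches consensus, they bound the radius of the consensus set.

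**Theorem 2.** Consider (2) under rule (3), with a switching Laplacian $L(t)$.

1. Suppose triggering is centralized, so that all agents use the same times, and $\xi^\top L(t)=0$ for one positive vector $\xi$ and all $t$. Then $\|x(t)-\bar x(t)\|_\infty\le2^{n+1}\delta_u/\delta$ for all $t$.
2. Suppose every $L(t)$ is weight-balanced. Then, also under distributed triggering, $\|x(t)-\bar x(t)\|_\infty\le(n-1)\delta_u/\delta$ for all $t$.

*Proof.* We bound the sum in Lemma 2 with Lyapunov functions built from the ordered values. Related bounds on the total motion of averaging systems appear in [19], [20].

(a) For item 1, put $\rho_j=p_j/\xi_j\ge0$. One step of (4) multiplies $p$ on the right by $W=I-\int L$. Hence $\rho^+=B\rho$, where $b_{jj'}=\xi_{j'}W_{j'j}/\xi_j$. The matrix $B$ is stochastic, with $b_{jj}\ge\delta$ and $\xi^\top B=\xi^\top$.

Let $\mathcal M$ be the set of the at most $2^n$ subset sums of the $\xi_j$, and define
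$$G(\rho)=\sum_{m\in\mathcal M}\ \min_{u\ge0}\Big[mu+\sum_j\xi_j(\rho_j-u)_+\Big].$$
Taking $u=0$ shows that $0\le G\le2^n$. In one step the bracket decreases by $\sum_j\xi_jE_j(u)$, where
$$E_j(u)=\sum_{j'}b_{jj'}(\rho_{j'}-u)_+-(\rho_j^+-u)_+\ge0.$$
At $u=\rho_j^+$, this equals both $\sum_{j'}b_{jj'}(\rho_{j'}-u)_+$ and $\sum_{j'}b_{jj'}(u-\rho_{j'})_+$. Thus $E_j(\rho_j^+)\ge\delta|\rho_j^+-\rho_j|$.

If $\rho$ is constant, nothing moves. Otherwise $\rho_j^+$ lies in a closed gap between two consecutive distinct values of $\rho$. There $E_j$ is concave and nonnegative, so its value at the midpoint is at least $E_j(\rho_j^+)/2$. The midpoint $u$ of a gap minimizes the bracket for $m=\sum_{\rho_j>u}\xi_j$, and different gaps give different $m$. Therefore
$$G(\rho)-G(\rho^+)\ge\frac\delta2\sum_j\xi_j|\rho_j^+-\rho_j|=\frac\delta2\|p^+-p\|_1.$$
Summing over the steps proves item 1.

(b) For item 2, let $[u]$ denote the unit point mass at $u$. Give agent $j$ a measure $\chi_j$ that is reset to $[z_j]$ at each of its grid points and otherwise follows
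$$\dot\chi_j=\sum_{j'}a_{j'j}\big([p_{j'}]-[p_j]\big).$$
By weight balance and (3), $\chi_j$ is a probability measure with mean $z_j$ and with mass at least $\delta$ at $p_j$. Moreover, $\chi=\sum_j\chi_j$ is constant between resets.

Put $G=\frac12\iint|u-u'|\,d\chi(u)\,d\chi(u')$, which is initially $n-1$. A reset collapses $\chi_j$ to its mean. By Jensen's inequality, no cross term of $G$ increases. The term $\frac12\iint|u-u'|\,d\chi_j\,d\chi_j$ disappears, and just before the reset it is at least
$$\delta\int|u-p_j|\,d\chi_j(u)\ge\delta|z_j-p_j|.$$
Hence the sum in Lemma 2 is at most $(n-1)/\delta$. ∎

## IV. SELF-TRIGGERED CONTROL WITH QUANTIZED SENSING

In the second architecture of [1], each agent samples quantized relative states:
$$\dot x_i(t)=\sum_ja_{ij}\,q\big(x_j(t_k^i)-x_i(t_k^i)\big),\qquad t\in[t_k^i,t_{k+1}^i).\tag{20}$$
The two architectures receive guarantees of the same form in [1], but their worst cases are very different. By *rounding* we mean $q(a)=2k\delta_u$ for $a\in[(2k-1)\delta_u,(2k+1)\delta_u)$.

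**Theorem 3.** For every $n\ge3$ there is a fixed digraph with a spanning tree, unit weights and in-degrees at most two on which (20), with rounding and any triggering times, has an equilibrium with $d(x)=2^{n-1}\delta_u/3$.

*Proof.* We use a graph similar to the slow-convergence example in [6]. Agent $1$ has no in-neighbor. For $1<i<n$, agent $i$ listens to $i-1$ and $n$. Agent $n$ listens to $n-1$.

Set $x_n=0$ and $x_i=-2^{n-i}\delta_u/3$ for $i<n$. The input of agent $n$ is $q(-2\delta_u/3)=0$. For $1<i<n$, the input is $q(x_i)+q(-x_i)$. This vanishes because $x_i$ is not an odd multiple of $\delta_u$. ∎

## V. EXAMPLES

The first two examples use the directed cycle $\dot x_j=y_{j+1}-y_j$, with indices modulo $n$. All periods lie in $(\delta,1-\delta)$, as the rules of [1] require. The cycle is weight-balanced, so these examples show that both Theorem 1 and item 2 of Theorem 2 have the optimal order.

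**Example 1 (centralized triggering, all $n\ge3$ and $\delta<1/2$).** Choose a rational period $\vartheta\in(\delta,1-\delta)$ with $1-\vartheta\le2\delta$. Put
$$\omega=\frac{2\pi}n,\qquad\gamma=\frac{e^{\mathrm i\vartheta\omega}-1}{\vartheta(e^{\mathrm i\omega}-1)},\qquad r=\frac{n\delta_u}{\pi^2\delta}.$$
The error bound for linear interpolation gives $|e^{\mathrm i\vartheta\omega}-1-\vartheta(e^{\mathrm i\omega}-1)|\le\vartheta(1-\vartheta)\omega^2/2$. Since $|e^{\mathrm i\omega}-1|\ge2\omega/\pi$, we get $r|\gamma-1|\le\delta_u$.

With phases $\psi_{jk}=1+\omega(j+k\vartheta)$, the values
$$x_j(k\vartheta)=r\cos\psi_{jk},\qquad y_j(k\vartheta)=r\operatorname{Re}(\gamma e^{\mathrm i\psi_{jk}})$$
solve (2). There are finitely many phases modulo $2\pi$, and distinct ones have distinct cosines because $\pi$ is irrational. Thus $y_j=q(x_j)$ at the triggering times for a single function $q$, which we extend by rounding elsewhere. At every triggering time, $d(x)\ge n\delta_u/(\pi^2\delta)$.

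**Example 2 (distributed triggering with rounding).** Let $\delta\le1/16$ and $n\ge1/\delta$, and use $2\delta_u$ as the unit of the state. Let $M$ be the smallest even integer greater than $n/(1-\delta)$, and put $\vartheta=n/M$. Then $\delta<1-\vartheta\le3\delta$.

Let $r=\lfloor1/(8\delta)\rfloor$ and $V_k=r\operatorname{dist}(k,M\mathbb Z)$. Define $V(t)=V_k$ on $[k\vartheta,(k+1)\vartheta)$ and $X(t)=\int_t^{t+1}V$. Both functions have period $n$, and
$$|X(k\vartheta)-V_k|=(1-\vartheta)r\le3/8.$$
Hence $X(k\vartheta)$ rounds to $V_k$. It follows that $x_j(t)=X(t+j)$ and $y_j(t)=V(t+j)$ solve (2) with rounding, when agent $j$ triggers at the times with $t+j\in\vartheta\mathbb Z$.

The windows $[t+j,t+j+1)$ cover a period, and $V$ varies by at most $2r$ on each. Thus $d(x)\ge r(M/2-4)\ge rn/4$. In the original units, $d(x(t))\ge n\delta_u/(32\delta)$ for all $t$.

**Example 3 (switching).** Under the assumptions of item 1 of Theorem 2, a bounded error sequence can drive the system from $x=y=0$ to $d(x)\ge2^{n-2}\delta_u$. Here $\bar x\equiv0$, so the order $2^n$ is optimal for fixed $\delta$.

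Let $\Pi_{ij}(\gamma)$ be the orthogonal projection onto $\{x_i-x_j=\gamma\}$ in the inner product weighted by $\xi$. It changes only $x_i$ and $x_j$, and it preserves $\xi_ix_i+\xi_jx_j$. Activate only the weights $a_{ij}=\xi_j/(\xi_i+\xi_j)$ and $a_{ji}=1-a_{ij}$. Trigger with period $1/2$, and use the errors $-\delta_u$ at $i$ and $+\delta_u$ at $j$. Each step halves $x_i-x_j-2\delta_u$, so the system approximates $\Pi_{ij}(2\delta_u)$ arbitrarily well.

Now take a finite product of maps $\Pi_{ij}(2\gamma)$ on $k$ agents, and add an agent $k+1$. Alternating $\Pi_{k+1,j}(\gamma)$ and $\Pi_{i,k+1}(\gamma)$ converges to the projection onto the intersection of their hyperplanes. As $\xi_{k+1}\to0$, the action of this projection on the first $k$ coordinates tends to $\Pi_{ij}(2\gamma)$. Choose $\xi_{k+1}$ small and then use enough alternations. On the first $k$ coordinates, the given product is then approximated arbitrarily well by a finite product of maps $\Pi(\gamma)$.

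Start with $\Pi_{21}(2^{n-1}\delta_u)$ on two agents, applied to $x=0$, and add agents in this way $n-2$ times. The resulting solution of (2) reaches a value of $x_2-x_1$ as close to $2^{n-1}\delta_u$ as we wish.

## VI. CONCLUSIONS

For self-triggered consensus with bounded communication errors on fixed digraphs with a spanning tree, the worst-case width of the consensus set has order $n\delta_u/\delta$. Up to an absolute constant, no choice of topology, weights or admissible clocks is worse than a directed cycle. The same order bounds the effect of the errors under weight-balanced switching. Exponential growth is possible under switching that conserves only a weighted average, and under quantized sensing. The best value of $C_0$ remains open, as does the extension of item 1 of Theorem 2 to distributed triggering.
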